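\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp condition number bounds for sparse indefinite preconditioners of the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the Poisson equation can be preconditioned by one multiplication by a sparse symmetric matrix, when the sparsity pattern is free and the matrix may be indefinite. We treat the Dirichlet problem in any fixed dimension, discretized by finite differences on a cube or by linear finite elements on a quasi-uniform mesh, with mesh size $h$ and $N$ unknowns. We use the condition number that enters the two-interval convergence bound for conjugate gradients; for a definite preconditioner it is the usual one. For each integer $L\ge1$ and fixed $s$ with $2L-1<s<2L+1$, the smallest condition number attainable with $sN$ nonzeros has exact order $h^{-2/L}$. For a bounded condition number, order $N\log N$ nonzeros are necessary and sufficient. The matrices that attain these orders are explicit. With fewer nonzeros than the mass matrix, which gains a constant factor, the iteration count at a fixed tolerance becomes $O(h^{-1/4})$ in 2D and $O(h^{-1/13})$ in 3D. With $O(N)$ nonzeros, any unbounded gain in the condition number requires both negative eigenvalues and long rows.
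\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(\sigma\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^d$, $d\ge1$, is a bounded Lipschitz polyhedral domain and $\sigma$ is symmetric, bounded and uniformly positive definite. We discretize by linear finite elements on a shape-regular, quasi-uniform simplicial mesh of size $h$, and denote the $N\times N$ stiffness matrix by $A$. For $\sigma=I$ and the standard (Kuhn) triangulation of a cube, $A$ is a multiple of the $(2d+1)$-point finite difference Laplacian. The condition number of $A$ has order $h^{-2}$, and the Conjugate Gradient (CG) method needs $O(h^{-1})$ iterations per digit.

Greif and He \cite{GH} proposed to precondition the finite difference Laplacian by simply multiplying the residual by the finite element mass matrix, which has up to $3^d$ nonzeros per row. They showed that as $h\to0$ this divides the condition number by $8/3$, $9/2$ and $2^9/3^4$ for $d=1,2,3$. Their result raises the question of how much one multiplication by a sparse matrix $M$ can achieve, if only the total number of nonzeros, $\nnz(M)$, is prescribed.

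Experience suggests that the answer is a constant factor. Sparse approximate inverses \cite{GroteHuckle} are usually regarded as local devices. To obtain good scaling in $h$ they are used as multigrid smoothers \cite{HLW}, or combined with a multilevel change of basis \cite{BT,CTW}. Optimal preconditioners with a prescribed pattern were studied in \cite{GR}, and the limitation that locality imposes on CG is examined in \cite{Rude}. Multilevel preconditioners \cite{BPX} remove the dependence on $h$, but they are dense matrices, applied as a sequence of sparse operations. In this paper we show that a single sparse matrix can change the exponent of $h$, provided it is \emph{indefinite}, and we find the best exponent.

Let $M$ be symmetric and nonsingular. The eigenvalues of $MA$ are real. Let $\rho$ be their largest modulus, $\lambda_+$ the smallest positive eigenvalue, and $\lambda_-$ the smallest modulus of a negative eigenvalue. If one of the signs does not occur, the corresponding $\lambda_\pm$ is set to $\rho$. We define
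\begin{equation}\label{eq:kp}
\kappa_p(M)=\frac{\rho^2}{\lambda_+\lambda_-}.
\end{equation}
For definite $M$ this is the usual condition number, the one computed in \cite{GH}. For every $M$ as above, CG in its three-term form needs $O(\sqrt{\kappa_p})$ iterations per digit (Lemma~\ref{lem:cg}). Our main result, Theorems~\ref{thm:upper} and \ref{thm:lower}, is that for each integer $L\ge1$,
\begin{equation}\label{eq:main}
\min_{M=M^T,\ \nnz(M)\le sN}\kappa_p(M)\ \asymp\ h^{-2/L}
\qquad\text{for fixed } s\in(2L-1,\,2L+1).
\end{equation}
The optimal exponent is thus a step function of $s$. With an average of $2.99$ nonzeros per row, no symmetric matrix gains more than a constant factor. With $3.01$, the condition number drops to $O(h^{-1})$. We also prove that a condition number $K$, for $K$ between a constant and $h^{-2}$, costs
\[
\nnz(M)\asymp N\,\frac{\log(1/h)}{\log K}
\]
nonzeros (Theorems~\ref{thm:upperlog} and \ref{thm:lowerlog}). In particular, one matrix with $O(N\log N)$ nonzeros gives mesh-independent convergence. The lower bounds have counterparts for nonsymmetric $M$.

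The construction starts from an additive multilevel preconditioner $D+GG^T$ and subtracts a square that cancels the dense term $GG^T$. This creates negative eigenvalues, but they lie far from the origin and cost CG only a constant factor. The multilevel estimates that we need are of a standard kind \cite{BPX,KY,Oswald,Xu92,Xu96}, and the coarse functions with small overlap resemble the partition of unity spaces of domain decomposition \cite{Sarkis}. In the lower bounds we count rows according to their length, one scale at a time, an idea familiar from bounds for networks of depth two \cite{Pippenger}. To our knowledge the cancellation and the law \eqref{eq:main} are new.

Section~\ref{sec:conv} constructs the preconditioners and analyzes their convergence. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:compare} compares the outcome with the mass matrix, and Section~\ref{sec:conc} contains concluding remarks.

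\section{Convergence analysis}
\label{sec:conv}

Let $h$ be the largest element diameter and put $n=1/h$. We dilate $\Omega$ by the factor $n$, keeping its name, so that all elements have diameter at most $1$. This only multiplies $A$ by a scalar. A vector $u\in\R^N$ is identified with its piecewise linear function, extended by zero to $\R^d$. We write $|u|$ for the Euclidean norm, $\|u\|_0$ for the $L^2(\R^d)$ norm, and
\[
\|u\|_A^2=u^TAu,\qquad \|r\|_*^2=r^TA^{-1}r .
\]
For matrices, $\|\cdot\|$ is the spectral norm. Positive constants $c,C$, and those implied by $\asymp$, may change from line to line. They depend on $d$, the original domain, the bounds on $\sigma$ and the regularity of the mesh, and on further parameters where indicated, but never on $h$. For a cube $Q$, the concentric cube with three times its side is $3Q$.

The first two lemmas collect known facts. The first consists of volume counts, finite element norm equivalences, and the Poincar\'e, Friedrichs and Faber--Krahn inequalities. In (iii) one uses that a ball centered outside a bounded Lipschitz domain has a fixed fraction of its volume outside the domain.

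\begin{lemma}\label{lem:std}
Let $u\in\R^N$ and $H\ge1$.
\begin{enumerate}
\item[(i)] $N\asymp n^d$, and the mesh graph has bounded degree. A cube of side $H$ contains at most $CH^d$ vertices. At most $CHn^{d-1}$ vertices lie within distance $H$ of $\partial\Omega$, or of a given hyperplane.
\item[(ii)] $|u|\asymp\|u\|_0$, \ $c|u|/n\le\|u\|_A\le C|u|$, and
$\|u\|_A^2\asymp\|\nabla u\|_0^2\asymp\sum_{\text{edges }xy}(u(x)-u(y))^2$.
\item[(iii)] If $Q$ is a cube of side $H$ and $\bar u$ is the mean of $u$ over $3Q$, then
\[
\sum_{\text{vertices }x\in Q}(u(x)-\bar u)^2\le CH^2\int_{3Q}|\nabla u|^2 .
\]
If $Q\not\subset\Omega$, the same holds with $\bar u$ replaced by $0$.
\item[(iv)] If $u$ has at most $k$ nonzero entries, then $|u|^2\le Ck^{2/d}\|u\|_A^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[see \cite{Oswald,Xu92}]\label{lem:add}
Let $F\in\R^{N\times m}$. Suppose that $\|v+F\xi\|_A^2\le C_1(|v|^2+|\xi|^2)$ for all $v,\xi$, and that every $u$ can be written as $v+F\xi$ with $|v|^2+|\xi|^2\le C_2\|u\|_A^2$. Then
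\[
C_2^{-1}A^{-1}\preceq I+FF^T\preceq C_1A^{-1}.
\]
\end{lemma}

With an indefinite preconditioner the two-term CG recurrences may break down, so we use the three-term (Orthodir) form \cite{AMS}. With residuals $r_k$, and with $p_0=Mr_0$, it reads
\begin{align*}
x_{k+1}&=x_k+\frac{p_k^Tr_k}{p_k^TAp_k}\,p_k,\\
p_{k+1}&=MAp_k-\frac{(Ap_k)^TMAp_k}{p_k^TAp_k}\,p_k-\frac{(Ap_{k-1})^TMAp_k}{p_{k-1}^TAp_{k-1}}\,p_{k-1},
\end{align*}
where the last term is absent for $k=0$. A step takes one product by $A$ and one by $M$. Since $MA$ is self-adjoint in the $A$-inner product, the $p_k$ are $A$-orthogonal, and $x_k$ minimizes the $A$-norm of the error over $x_0+\mathcal K_k(MA,Mr_0)$. If $p_k=0$, the Krylov space is invariant under the nonsingular matrix $MA$, and $x_k$ is the solution $x$. We assume exact arithmetic throughout. The next lemma is a form of the classical two-interval estimate \cite{Greenbaum}.

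\begin{lemma}\label{lem:cg}
For symmetric nonsingular $M$ and even $k$,
\[
\|x-x_k\|_A\le 2\exp\bigl(-k/\sqrt{2\kappa_p(M)}\bigr)\,\|x-x_0\|_A .
\]
Conversely, a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $[-\rho,-\lambda_-]\cup[\lambda_+,\rho]$ has degree at least $c\sqrt{\kappa_p(M)}$.
\end{lemma}

\begin{proof}
Scale $M$ so that $\rho=1$, and put $a=\lambda_-$, $b=\lambda_+$. The quadratic
\begin{equation}\label{eq:q}
q(\lambda)=\lambda(\lambda+a-b)=(\lambda+a)(\lambda-b)+ab
\end{equation}
vanishes at $0$ and maps $[-1,-a]\cup[b,1]$ into $[ab,2]$. Composing the Chebyshev residual polynomial of degree $k/2$ for $[ab,2]$ with $q$ gives the first claim.

For the converse we may assume $b\le a$. If $a>1/4$, use the extremal property of the Chebyshev polynomials on $[b,1]$. Otherwise the two intervals contain the whole complex preimage of $[ab,1/4]$ under $q$. The Green function of this preimage at $0$ is half that of $[ab,1/4]$ at $0$, hence at most $C\sqrt{ab}$. The Bernstein--Walsh inequality gives $2\le\exp(C\sqrt{ab}\,\deg p)$.
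\end{proof}

We will also refer to the plain condition number of $MA$ in the energy norm, which is defined for any real nonsingular $M$:
\[
\kappa_A(M)=\|B\|\,\|B^{-1}\|,\qquad B=A^{1/2}MA^{1/2}.
\]
For symmetric $M$ we have $\kappa_A\le\kappa_p\le\kappa_A^2$. The quantity $\kappa_A$ can overstate the merit of an indefinite preconditioner. For the finite difference Laplacian, scaled to have diagonal $2d$, the diagonal matrix $M$ of checkerboard signs satisfies $(MA)^2=(4dI-A)A$. It has $\kappa_A\asymp h^{-1}$, but the spectrum approaches zero from both sides and $\kappa_p\asymp h^{-2}$.

We now come to the construction. The following lemma holds for any symmetric positive definite $A$.

\begin{lemma}\label{lem:square}
Let $D\succeq0$ and $G,E\in\R^{N\times m}$ satisfy
\[
K^{-1}A^{-1}\preceq D+GG^T\preceq A^{-1},\qquad E^TAE=I .
\]
Define
\begin{equation}\label{eq:M}
M=D+3\,(GE^T+EG^T)-9\,EE^T .
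\end{equation}
Then $MA$ has $m$ eigenvalues in $[-16,-3]$ and $N-m$ eigenvalues in $[1/K,1]$. In particular, $\kappa_p(M)\le86K$.
\end{lemma}

\begin{proof}
Completing the square gives
\[
M=(D+GG^T)-(3E-G)(3E-G)^T .
\]
Hence $A^{1/2}MA^{1/2}=P-WW^T$, where $K^{-1}I\preceq P\preceq I$ and $W=3A^{1/2}E-A^{1/2}G$. The columns of $A^{1/2}E$ are orthonormal and $\|A^{1/2}G\|\le1$, so the $m$ singular values of $W$ lie in $[2,4]$. Thus $-WW^T$ has $m$ eigenvalues in $[-16,-4]$ and the others are zero. By Weyl's inequalities, adding $P$ increases each ordered eigenvalue by an amount in $[1/K,1]$.
\end{proof}

We use this as follows. Given $F$ as in Lemma~\ref{lem:add}, take $D=I/C_1$, $G=F/\sqrt{C_1}$ and $K=C_1C_2$. Since degrees are bounded, there are at least $c_0N$ pairwise nonadjacent interior vertices, for some constant $c_0>0$. If $m\le c_0N$, choose any $m$ of them and let $E$ have the corresponding columns $e_x/\sqrt{A_{xx}}$. Then $E^TAE=I$, the matrix $EE^T$ is diagonal, and $GE^T$ consists of the rescaled columns of $F$ and zero columns. Therefore
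\begin{equation}\label{eq:recipe}
\nnz(M)\le N+2\nnz(F),\qquad \kappa_p(M)\le86\,C_1C_2 .
\end{equation}
In words, each coarse function is stored in one row and one column of an otherwise diagonal matrix.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ be an integer and $s>2L-1$. There is a symmetric matrix $M$ with $\nnz(M)\le sN$ such that the eigenvalues of $MA$ lie in
\[
[-16,-3]\cup[c\,h^{2/L},1].
\]
Hence $\kappa_p(M)\le Ch^{-2/L}$, and CG reduces the $A$-norm of the error by a factor $\tau\in(0,1)$ in at most $Ch^{-1/L}\log(2/\tau)$ iterations. The constants depend also on $s$ and $L$.
\end{theorem}

\begin{proof}
If $L=1$, or if $n$ is bounded, $M=I/\|A\|$ will do. Let $L\ge2$ and let $n$ be large. Fix $\delta\in(0,1)$ and define the trapezoid
\[
\psi(t)=\max\bigl\{0,\min\{1,\ t/\delta,\ (1+\delta-t)/\delta\}\bigr\}.
\]
Its integer translates sum to $1$. For $1\le H\le n$, the functions
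\[
\varphi_z(x)=\prod_{j=1}^d\psi(x_j/H-z_j),\qquad z\in\Z^d,
\]
form a partition of unity and have Lipschitz constant at most $C/(\delta H)$. Let $Q_z$ be the closed cube of side $4H$ concentric with the support of $\varphi_z$. It contains every edge that meets this support. Let $F_H$ be the matrix whose columns are the nodal values of $H^{1-d/2}\varphi_z$, for those $z$ with $Q_z\subset\Omega$.

The matrix $F_H$ has at most $CN/H^d$ columns and at most $2^d$ nonzeros in each row. The row of a vertex $x$ has at most one nonzero, unless some $x_j/H$ has fractional part in $(0,\delta)$. Such vertices lie in at most $Cn/H$ slabs of width $\delta H$. By Lemma~\ref{lem:std}(i),
\begin{equation}\label{eq:count}
\nnz(F_H)\le(1+C\delta+C/H)\,N,
\end{equation}
with $C$ independent of $\delta$. Each support meets at most $CH^d$ edges and each edge meets a bounded number of supports. So the Lipschitz bound and Lemma~\ref{lem:std}(ii) give
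\begin{equation}\label{eq:FH}
\|F_H\xi\|_A\le C_\delta|\xi| .
\end{equation}

We claim that every $u$ can be written as $u=v+F_H\xi$ with
\begin{equation}\label{eq:split}
|\xi|\le CH^{-1}|u|,\qquad |v|\le CH\|u\|_A,\qquad \|v\|_A\le C_\delta\|u\|_A .
\end{equation}
Let $\bar u_z$ be the mean of $u$ over $3Q_z$ if $Q_z\subset\Omega$, and $0$ otherwise. Take $\xi_z=H^{d/2-1}\bar u_z$. The cubes $3Q_z$ have bounded overlap, so the first bound follows from the Cauchy--Schwarz inequality, and Lemma~\ref{lem:std}(iii) gives
\[
\sum_z\sum_{x\in Q_z}(u(x)-\bar u_z)^2\le CH^2\|u\|_A^2 .
\]
For every vertex $x$ and edge $xy$, including those on the boundary,
\begin{align*}
v(x)&=\sum_z\varphi_z(x)\,(u(x)-\bar u_z),\\
v(x)-v(y)&=u(x)-u(y)+\sum_z(\varphi_z(x)-\varphi_z(y))\,(u(x)-\bar u_z).
\end{align*}
Squaring and summing these identities yields the other two bounds in \eqref{eq:split}.

Now put $H_l=n^{l/L}$ and $F=[F_{H_1},\dots,F_{H_{L-1}}]$. Starting from $u_L=u$, apply \eqref{eq:split} for $l=L-1,\dots,1$ to write $u_{l+1}=u_l+F_{H_l}\xi_l$. With constants depending on $\delta$ and $L$, we have $\|u_l\|_A\le C\|u\|_A$ and $|u_l|\le CH_l\|u\|_A$ for all $l$; for $l=L$ the latter is Lemma~\ref{lem:std}(ii). Thus
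\[
u=u_1+\sum_{l=1}^{L-1}F_{H_l}\xi_l,\qquad |u_1|\le Cn^{1/L}\|u\|_A,\qquad
|\xi_l|\le C\frac{H_{l+1}}{H_l}\|u\|_A= Cn^{1/L}\|u\|_A .
\]
Together with \eqref{eq:FH}, this verifies the hypotheses of Lemma~\ref{lem:add} with $C_1\le C$ and $C_2\le Cn^{2/L}$. The number of columns of $F$ is at most $CN/H_1^d$, which is below $c_0N$ for large $n$. By \eqref{eq:recipe} and \eqref{eq:count},
\[
\nnz(M)\le N+2(L-1)(1+C\delta+C/H_1)N\le sN
\]
if $\delta$ is chosen small and $n$ is then large. Lemmas~\ref{lem:square} and \ref{lem:cg} complete the proof.
\end{proof}

The constants in Theorem~\ref{thm:upper} grow with $L$. To allow the number of levels to grow with $n$, we replace the trapezoids by hat functions, as in \cite{BPX,KY,Xu96}.

\begin{theorem}\label{thm:upperlog}
There is a constant $K_0\ge2$ such that for $K_0\le K\le h^{-2}$ there is a symmetric matrix $M$ with
\[
\kappa_p(M)\le K,\qquad \nnz(M)\le CN\,\frac{\log(1/h)}{\log K}.
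\]
\end{theorem}

\begin{proof}
For $j\ge0$ let $\chi_{j,z}$, $z\in\Z^d$, be the multilinear hat functions of the grid $2^j\Z^d$. Let $V_j$ be the span of those whose closed support lies in $\Omega$. Then $V_{j+1}\subset V_j$, and $V_j=\{0\}$ once $2^j>Cn$. Fix an integer $p\ge1$. The columns of $F$ are the nodal values of the functions $2^{j(1-d/2)}\chi_{j,z}\in V_j$, for $j=p,2p,\dots$. If $w_j\in V_j$ has coefficient vector $\xi_j$ in this basis, then $|\xi_j|\asymp2^{-j}\|w_j\|_0$. The matrix $F$ has at most $C2^{-pd}N$ columns, and
\[
\nnz(F)\le 2^dN\log_2(Cn)/p .
\]

Let $i\ge j$, $w_i\in V_i$ and $w_j\in V_j$. Multilinear functions are harmonic. Integration by parts on each cell of the grid $2^i\Z^d$, followed by inverse inequalities on the cell boundaries, gives
\[
\Bigl|\int\nabla w_i\cdot\nabla w_j\Bigr|\le C\,2^{-(i-j)/2}\,\bigl(2^{-i}\|w_i\|_0\bigr)\bigl(2^{-j}\|w_j\|_0\bigr).
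\]
Consequently
\begin{equation}\label{eq:scs}
\Bigl\|\nabla\sum_jw_j\Bigr\|_0^2\le C\sum_j4^{-j}\|w_j\|_0^2 .
\end{equation}
For $w\in V_0$, the maximum of $|\nabla w|$ on a unit cell is at most a constant times its $L^2$ norm there. Hence the nodal interpolant $\Pi w$ on the given mesh satisfies
\begin{equation}\label{eq:interp}
\|\Pi w\|_A+\|w-\Pi w\|_0\le C\|\nabla w\|_0 .
\end{equation}
So the first hypothesis of Lemma~\ref{lem:add} holds with $C_1\le C$, uniformly in $p$.

For the second, let $S_ju=\sum_z\bar u_{j,z}\chi_{j,z}$, where $\bar u_{j,z}$ is the mean of $u$ over the support of $\chi_{j,z}$. Let $S_j^0u$ be the same sum restricted to $\chi_{j,z}\in V_j$. The operator $S_j$ is local and bounded in $L^2$, and it reproduces affine functions. By the Bramble--Hilbert lemma, $\|g-S_jg\|_0\le C\min\{\|g\|_0,4^j\|\nabla^2g\|_0\}$. Splitting the Fourier transform of $u$ at $|\omega|=2^{-j}$, we obtain
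\[
\sum_j4^{-j}\|u-S_ju\|_0^2\le C\int\sum_j\min\{4^{-j},4^j|\omega|^4\}\,|\hat u(\omega)|^2\,d\omega\le C\|\nabla u\|_0^2 .
\]
The difference $S_ju-S_j^0u$ depends only on the values of $u$ within distance $C2^j$ of $\partial\Omega$. Therefore
\[
\sum_j4^{-j}\|S_ju-S_j^0u\|_0^2\le C\int_\Omega\frac{u^2}{\dist(x,\partial\Omega)^2}\le C\|\nabla u\|_0^2 .
\]
The last step is Hardy's inequality for $H_0^1$ of a bounded Lipschitz domain \cite{Necas}, whose constant is invariant under dilation. We conclude that $\sum_j4^{-j}\|u-S_j^0u\|_0^2\le C\|u\|_A^2$.

Put $w_j=S_j^0u-S_{j+p}^0u\in V_j$ for $j=p,2p,\dots$, so that $w=\sum_jw_j=S_p^0u$. Then
\[
\|u-w\|_0^2+\sum_j4^{-j}\|w_j\|_0^2\le C4^p\|u\|_A^2 .
\]
By \eqref{eq:scs} and \eqref{eq:interp}, the vector $v=u-\Pi w$ also satisfies $|v|^2\le C4^p\|u\|_A^2$. Thus $C_2\le C4^p$, and \eqref{eq:recipe} gives $\kappa_p(M)\le C4^p$. Take the largest $p$ for which this bound is at most $K$. If $K_0$ is large, then $p\ge c\log K$ and $F$ has at most $c_0N$ columns, as required.
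\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that no other choice of pattern or entries does better. The \emph{length} of a row or column is its number of nonzeros. Scale $M$ so that $B=A^{1/2}MA^{1/2}$ has norm $1$. All lower bounds start from an inequality of the form
\begin{equation}\label{eq:frame}
\|r\|_*^2\le \Lambda\,\bigl(|r|^2+|Tr|^2\bigr)\qquad\text{for all }r\in\R^N,
\end{equation}
where $\Lambda\ge1$ and $T$ is a matrix with $N$ columns.

\begin{lemma}\label{lem:frame}
Let $M$ be nonsingular with $\|B\|=1$. Then \eqref{eq:frame} holds for $T=M$ and for $T=M^T$ with $\Lambda=C\kappa_A(M)^2$. If $M$ is symmetric, it holds with $\Lambda=C\kappa_p(M)$.
\end{lemma}

\begin{proof}
The first claim follows from $\|r\|_*\le\kappa_A(M)\|Mr\|_A\le C\kappa_A(M)|Mr|$ and $\kappa_A(M^T)=\kappa_A(M)$. For the second, \eqref{eq:q} gives $abI\preceq B^2+(a-b)B$, where $ab=1/\kappa_p(M)$ and $|a-b|\le1$. Evaluating this at $A^{-1/2}r$, we get
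\[
ab\,\|r\|_*^2\le\|Mr\|_A^2+|r^TMr|\le C(|r|^2+|Mr|^2).\qedhere
\]
\end{proof}

The next lemma says that any set containing a fixed fraction of the unknowns supports many vectors that are large in the norm $\|\cdot\|_*$. In what follows, $U$ and $U_0$ are sets of interior vertices.

\begin{lemma}\label{lem:test}
For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property. If $|U|\ge\epsilon N$ and $1\le H\le c_\epsilon n$, then $U$ contains disjoint sets $U_1,\dots,U_m$ with $m\ge c_\epsilon N/H^d$ and $|U_i|\ge c_\epsilon H^d$, such that
\[
\|r\|_*^2\ge c_\epsilon H^2|r|^2\qquad\text{for all } r\in \mathcal V=\operatorname{span}\{\mathbf 1_{U_1},\dots,\mathbf 1_{U_m}\}.
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into a grid of cubes of side $H$. At most $CN/H^d$ of them meet $\Omega$. Discard the cubes $Q$ with $3Q\not\subset\Omega$; they contain at most $CHn^{d-1}\le\epsilon N/4$ vertices. Discard also those with $|U\cap Q|<c\epsilon H^d$; for small $c$ they contain at most $\epsilon N/4$ points of $U$. Each cube contains at most $CH^d$ vertices, so at least $c\epsilon N/H^d$ cubes remain. Among them we can choose a fraction of at least $5^{-d}$, say $Q_1,\dots,Q_m$, such that the cubes $3Q_i$ are at distance at least $2H$ from one another. Put $U_i=U\cap Q_i$.

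Let $\eta_i(x)=\max\{0,1-\dist(x,Q_i)/H\}$. For $r=\sum_i\alpha_i\mathbf 1_{U_i}$, let $u$ be the nodal interpolant of $\sum_i\alpha_i\eta_i$. Then
\[
r^Tu=|r|^2,\qquad \|u\|_A^2\le CH^{d-2}\sum_i\alpha_i^2\le C_\epsilon H^{-2}|r|^2 .
\]
The claim follows from $r^Tu\le\|r\|_*\|u\|_A$.
\end{proof}

\begin{lemma}\label{lem:scale}
For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $T$ satisfy \eqref{eq:frame}, and let $|U|\ge\epsilon N$ and $c_\epsilon^{-1}\sqrt\Lambda\le H\le c_\epsilon n$. Then for any set $J$ of at most $c_\epsilon N/H^d$ rows,
\[
\sum_{i\notin J}\Bigl(\sum_{x\in U}|T_{ix}|\Bigr)^2\ge c_\epsilon\,\frac{NH^2}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend on $\epsilon$. Take the space $\mathcal V$ of Lemma~\ref{lem:test}, of dimension $m\ge cN/H^d$. If the present $c_\epsilon$ is small enough, then $|J|\le m/2$, and \eqref{eq:frame} gives $|Tr|^2\ge cH^2\Lambda^{-1}|r|^2$ on $\mathcal V$. The rows in $J$ vanish on a subspace of $\mathcal V$ of dimension at least $m/2$. So the other rows, as an operator on $\mathcal V$, have squared Frobenius norm at least $cmH^2/\Lambda$. In the orthonormal basis $|U_j|^{-1/2}\mathbf 1_{U_j}$ this squared norm equals
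\[
\sum_{i\notin J}\sum_{j=1}^m\frac1{|U_j|}\Bigl(\sum_{x\in U_j}T_{ix}\Bigr)^2
\le CH^{-d}\sum_{i\notin J}\Bigl(\sum_{x\in U}|T_{ix}|\Bigr)^2.\qedhere
\]
\end{proof}

Next we show that short rows contribute little to this sum. The condition $\|B\|\le1$ bounds the energy of the difference of two nearby rows, but for $d\le2$ it does not give a uniform bound on the energy of a row. We get around this by using the sparsity of the columns.

\begin{lemma}\label{lem:short}
Let $\|B\|\le1$, let $t\ge1$ be an integer with $2t<N$, and let $U_0$ be a set of at least $2\epsilon N$ columns of $M$, each of length at most $t$. For $1\le k\le c_\epsilon N$ there is a set $U\subset U_0$ with $|U|\ge\epsilon N$ such that every row $i$ of length at most $k$ satisfies
\[
\sum_{x\in U}M_{ix}^2\le C_{\epsilon,t}\,k^{2/d}.
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into a grid of cubes of side $R=C_\epsilon k^{1/d}\le n$. The cubes with fewer than $2k$ points of $U_0$ contain altogether at most $CkN/R^d\le\epsilon N$ such points, if $C_\epsilon$ is large. Let $U$ consist of the points of $U_0$ in the other cubes, and write $U_Q=U\cap Q$ for each of these cubes $Q$.

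Let $f_j=M^Te_j$ be the $j$th row, with $e_j=0$ and $f_j=0$ for boundary vertices $j$. If $f_i$ has length at most $k$, it vanishes on at least half of $U_Q$. Hence
\begin{equation}\label{eq:pairs}
\sum_{x\in U_Q}f_i(x)^2\le\frac{2}{|U_Q|}\sum_{x,y\in U_Q}(f_i(x)-f_i(y))^2 .
\end{equation}
The mesh graph is connected, so there is a set $\mathcal N$ of $2t+1$ vertices within graph distance $2t$ of $i$. For $j\in\mathcal N$ and all $u$ we have $|u(i)-u(j)|\le C_t\|u\|_A$, that is, $\|e_i-e_j\|_*\le C_t$. So $g_j=f_i-f_j$ satisfies
\[
\|g_j\|_A=|B^TA^{-1/2}(e_i-e_j)|\le C_t .
\]
Two columns $x,y\in U_0$ have at most $2t$ nonzeros between them. Thus $f_j(x)=f_j(y)=0$ for some $j\in\mathcal N$, and
\[
(f_i(x)-f_i(y))^2\le\sum_{j\in\mathcal N}(g_j(x)-g_j(y))^2 .
\]
With $\bar g_j$ the mean of $g_j$ over $3Q$, Lemma~\ref{lem:std}(iii) gives
\[
\frac1{|U_Q|}\sum_{x,y\in U_Q}(g_j(x)-g_j(y))^2\le2\sum_{x\in U_Q}(g_j(x)-\bar g_j)^2\le CR^2\int_{3Q}|\nabla g_j|^2 .
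\]
Insert these bounds in \eqref{eq:pairs} and sum over $Q$.
\end{proof}

We can now prove the lower bound in \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer and $1\le s<2L+1$. Every symmetric nonsingular $M$ with $\nnz(M)\le sN$ satisfies
\[
\kappa_p(M)\ge c\,h^{-2/L}.
\]
Every real nonsingular $M$ with $\nnz(M)\le sN$, symmetric or not, satisfies $\kappa_A(M)^2\ge c\,h^{-2/L}$. The constant depends also on $s$ and $L$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large and $\|B\|=1$. By Lemma~\ref{lem:frame} it suffices to show that $\Lambda\ge cn^{2/L}$ whenever \eqref{eq:frame} holds for both $M$ and $M^T$. Choose $\epsilon>0$ with $(2L+1)(1-3\epsilon)>s$, and put $t=\lceil s/\epsilon\rceil$. Call a row or column \emph{light} if its length is at most $t$, and \emph{heavy} otherwise. There are at most $\epsilon N$ heavy rows and at most $\epsilon N$ heavy columns. Put
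\[
k_l=t\,(\Gamma\Lambda)^{dl/2},\qquad l=0,\dots,L,
\]
where $\Gamma$ is a large constant. If $k_L>N$ we are done. Suppose that $k_L\le N$.

We claim that for each $l=1,\dots,L$, all but at most $2\epsilon N$ of the light columns have a nonzero in a row whose length lies in $(k_{l-1},k_l]$. Suppose not, and let $U_0$ be the set of light columns with no such nonzero. For large $\Gamma$ we have $k_{l-1}\le\Gamma^{-d/2}N\le c_\epsilon N$, so Lemma~\ref{lem:short} with $k=k_{l-1}$ provides a set $U\subset U_0$. Let $J$ be the set of rows longer than $k_l$, so that $|J|\le sN/k_l$. A row outside $J$ either vanishes on $U$ or has length at most $k_{l-1}$. By the Cauchy--Schwarz inequality in each row,
\begin{equation}\label{eq:small}
\sum_{i\notin J}\Bigl(\sum_{x\in U}|M_{ix}|\Bigr)^2\le C_{\epsilon,t}\,k_{l-1}^{2/d}\,sN .
\end{equation}
Put $H=\gamma k_l^{1/d}$, where $\gamma>0$ is independent of $\Gamma$ and so small that $H\le c_\epsilon n$ and $sN/k_l\le c_\epsilon N/H^d$. Then $H^2=\gamma^2\Gamma\Lambda k_{l-1}^{2/d}$. For large $\Gamma$, Lemma~\ref{lem:scale} applies and bounds the left side of \eqref{eq:small} from below by $c_\epsilon\gamma^2\Gamma k_{l-1}^{2/d}N$. This contradicts \eqref{eq:small} when $\Gamma$ is large, and the claim follows.

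The $L$ intervals $(k_{l-1},k_l]$ are disjoint and lie above $t$. So at least $L(1-3\epsilon)N$ nonzeros lie in a heavy row and a light column. Applying the same argument to $M^T$, we find at least $L(1-3\epsilon)N$ nonzeros in a light row and a heavy column. Finally, since $\det M\ne0$, there are $N$ nonzeros in distinct rows and columns, and at least $(1-2\epsilon)N$ of them lie in a light row and a light column. The three classes are disjoint. Hence $\nnz(M)\ge(2L+1)(1-3\epsilon)N>sN$, a contradiction.
\end{proof}

Note that $\kappa_A(M)^2$ is the condition number of the preconditioned normal equations in the energy inner product. The next theorem matches Theorem~\ref{thm:upperlog}. Since $\kappa_A\le\kappa_p$, both theorems hold for either condition number.

\begin{theorem}\label{thm:lowerlog}
Let $K\ge2$. Every real nonsingular matrix $M$ with $\kappa_A(M)\le K$ satisfies
\[
\nnz(M)\ge cN\,\frac{\log(1/h)}{\log K}.
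\]
\end{theorem}

\begin{proof}
Since $\nnz(M)\ge N$, we may assume that $n$ is large and $K\le\sqrt n$. Let $\|B\|=1$. Let $T$ have one row for each mesh edge $xy$, equal to the difference of rows $x$ and $y$ of $M$, where boundary vertices have zero rows. Then $\nnz(T)\le C\nnz(M)$. Also $|Tr|\asymp\|Mr\|_A$, so \eqref{eq:frame} holds with $\Lambda=CK^2$. As in the proof of Lemma~\ref{lem:short}, every row of $T$ has $A$-norm at most $C$. If row $i$ has length $k_i$, Lemma~\ref{lem:std}(iv) gives
\begin{equation}\label{eq:fk}
\Bigl(\sum_x|T_{ix}|\Bigr)^2\le Ck_i^{1+2/d}.
\end{equation}
Define $w(y)=\min\{\Lambda y^2,1,y^{-d}\}$, with $w(0)=0$. We claim that for a small constant $c_1>0$,
\begin{equation}\label{eq:weights}
\sum_ik_i\,w(k_i^{1/d}/H)\ge c_1N\qquad\text{whenever } C\sqrt\Lambda\le H\le cn .
\end{equation}
Suppose that this fails for some $H$, and put $y_i=k_i^{1/d}/H$. Each row with $y_i>1$ contributes $H^d$ to the sum, so the set $J$ of these rows has at most $c_1N/H^d$ elements. The rows with $\Lambda^{-1/2}\le y_i\le1$ have total length at most $c_1N\le N/2$, so they all vanish on a set $U$ of at least $N/2$ vertices. For the remaining rows, the right sides of \eqref{eq:fk} add up to at most $Cc_1NH^2/\Lambda$. For small $c_1$ this contradicts Lemma~\ref{lem:scale} with $\epsilon=1/2$.

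Now sum \eqref{eq:weights} over the powers of two $H$ in its range, of which there are at least $c\log n$. For each row, the values of $w$ add up to at most $C\log(2\Lambda)\le C\log K$. Thus $\nnz(T)\log K\ge cN\log n$.
\end{proof}

The matrices of Theorem~\ref{thm:upper} have two unusual features: negative eigenvalues and some long rows. Neither can be avoided.

\begin{theorem}\label{thm:necessary}
For each $s\ge1$ there is $c_s>0$ with the following property. If $M$ is symmetric and nonsingular, $\nnz(M)\le sN$, and $K=\kappa_p(M)\le c_sh^{-2}$, then $M$ has at least $c_sNK^{-d/2}$ negative eigenvalues, and it has a row of length at least $c_sNK^{-d/2}$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $s$. Let $\|B\|=1$. Since $K\ge1$, a small $c_s$ forces $n$ to be large. Put $t=\lceil2s\rceil$, and let $U_0$ be the set of columns of length at most $t$, so that $|U_0|\ge N/2$.

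By symmetry and Lemma~\ref{lem:short} with $\epsilon=1/4$ and $k=t$, there is a set $U$ with $|U|\ge N/4$ on which the principal submatrix of $M$ has bounded entries and at most $t$ nonzeros per row. Its norm is therefore at most $C$. Apply Lemma~\ref{lem:test} with $H$ a large constant multiple of $\sqrt K$. For nonzero $r\in\mathcal V$,
\[
r^TMr\le C|r|^2<K^{-1}\|r\|_*^2\le\lambda_+\|r\|_*^2 .
\]
By the minimax principle, $B$ has at least $\dim\mathcal V\ge cNK^{-d/2}$ eigenvalues below $\lambda_+$. These are negative, and $M$ has the same inertia as $B$.

Now let $k$ be the largest row length. We may assume that $k\le cN$. Take $U$ from Lemma~\ref{lem:short} for this $k$, and apply Lemma~\ref{lem:scale} with $T=M$, $\Lambda=CK$, $J=\emptyset$ and $H=cn$. As in \eqref{eq:small}, we obtain $cNn^2/K\le Ck^{2/d}N$, so $k\ge cNK^{-d/2}$.
\end{proof}

For $L\ge2$, the matrix built in Theorem~\ref{thm:upper} has $O(N/H_1^d)$ negative eigenvalues and rows of length $O(H_{L-1}^d)$. Both quantities are $O(Nh^{d/L})$. By Theorem~\ref{thm:necessary}, both have the smallest order possible for a symmetric matrix with $O(N)$ nonzeros and $\kappa_p=O(h^{-2/L})$.

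\section{Comparison with the mass matrix}
\label{sec:compare}

Table~\ref{tab:orders} lists some of the orders established above. They are the same in every dimension.

\begin{table}[ht]
\caption{The optimal order of $\kappa_p$ for a symmetric preconditioner with $sN$ nonzeros, and the resulting bound on the number of CG iterations at a fixed tolerance. Except in the last row, $s$ is fixed as $h\to0$.}
\label{tab:orders}
\centering
\medskip
\begin{tabular}{ccc}
\hline
$s$ & optimal $\kappa_p$ & iterations\\
\hline\hline
$1<s<3$ & $h^{-2}$ & $O(h^{-1})$\\
$3<s<5$ & $h^{-1}$ & $O(h^{-1/2})$\\
$5<s<7$ & $h^{-2/3}$ & $O(h^{-1/3})$\\
$7<s<9$ & $h^{-1/2}$ & $O(h^{-1/4})$\\
$25<s<27$ & $h^{-2/13}$ & $O(h^{-1/13})$\\
$C\log N$ & $1$ & $O(1)$\\
\hline
\end{tabular}
\end{table}

The mass matrix of \cite{GH} has $(3^d-o(1))N$ nonzeros and leaves the condition number at order $h^{-2}$. By Theorem~\ref{thm:necessary}, this is a consequence of its positive definiteness. On fine grids, the matrices of Theorem~\ref{thm:upper} with $s=8$ in 2D and $s=26$ in 3D have fewer nonzeros than the mass matrix and are applied in the same way. They give $O(h^{-1/4})$ and $O(h^{-1/13})$ iterations, respectively. These statements are asymptotic. The constants grow with the number of levels, and we have not carried out numerical experiments.

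\section{Concluding remarks}
\label{sec:conc}

One multiplication by a symmetric matrix with $O(N)$ nonzeros can reduce the condition number of the Poisson equation to any positive power of $1/h$, and each step in the optimal exponent costs two more nonzeros per row on average. The construction does not save arithmetic in comparison with multigrid. It performs the restrictions and the prolongations of a multilevel method at the same time, within one matrix-vector product. Lemma~\ref{lem:square} is purely algebraic, so it applies to other positive definite problems that have an additive preconditioner $D+GG^T$ with sparse $D\succeq0$ and $G$, provided that there are as many mutually uncoupled unknowns as $G$ has columns.

Our results have two limitations. At the thresholds $s=2L+1$, we only know that the optimal $\kappa_p$ lies between $ch^{-2/(L+1)}$ and $Ch^{-2/L}$. Also, the lower bounds concern condition numbers. They do not exclude faster convergence of CG caused by further gaps in the spectrum.

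\end{document}
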